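# Exact and Helly type sandwich theorems for quasiaffine functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the pairs of extended real-valued functions on a convex set between which a quasiaffine function can be inserted. For proper quasiconvex functions on a locally convex space, one of them upper semicontinuous, we also decide when a real-valued evenly quasiaffine function can be inserted. Finally, for every open convex subset of $\mathbb R^n$ we determine the number of points on which quasiaffine insertion has to be tested. This number is $3$ for $n=1$ and $4$ for $n=2$. For $n\ge3$ it is $2n$ for the whole space, $4n-4$ for halfspaces and slabs, and infinite otherwise.

## 1. Introduction

The sandwich theorem of convex analysis, a form of Fenchel duality, places an affine function $K$ between two convex functions in the sense that $f\ge K\ge -g$, provided that $f\ge -g$ and a qualification condition holds. In quasiconvex analysis one looks for a quasiaffine $K$.

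On an interval this problem was solved by Förg-Rob, Nikodem and Páles [2], whose criterion involves three points at a time. Kubiś [5] studied maps between convexity structures, and notes that the one-dimensional sandwich theorem fails for functions on $\mathbb R^2$. In higher dimensions, the closest result known to us is that of Suzuki and Kuroiwa [10, Theorem 1]. They obtain a real-valued evenly quasiaffine $K$ on a locally convex space $X$ when $f\ge-g$, both functions are proper and belong to a class $\Xi(X)$ of quasiconvex functions, one of them is upper semicontinuous (usc), and
$$0\notin B:=\operatorname{co}\{x-y\mid f(x)+g(y)<0\}.\tag{1}$$

In this paper we go beyond these results in three ways.

- Theorem 1 gives a necessary and sufficient condition for a quasiaffine $K$ to exist. It holds for arbitrary functions on an arbitrary convex set. On a proper subset of $X$, the hyperplanes bounding the level sets of $K$ need not be parallel, and (1) need not hold.
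- Theorem 2 replaces the assumption $f,g\in\Xi(X)$ in [10] by a boundedness condition which, together with (1), is necessary and sufficient.
- Theorem 3 finds the Helly number of the problem for every open convex set in $\mathbb R^n$. It thus identifies the open domains to which the three-point theorem of [2] extends, and the best number of points for each.

Section 2 contains the preliminaries. We prove the sandwich theorems in Section 3 and the Helly type theorem in Section 4. Section 5 gives applications to duality and extension. In Section 6 we compare our conditions with the earlier ones.

## 2. Preliminaries

Let $D$ be a nonempty convex subset of a real vector space $X$, and let $\overline{\mathbb R}=[-\infty,\infty]$. For $f:D\to\overline{\mathbb R}$ and a relation $\diamond$, write $L(f,\diamond,t)=\{x\in D\mid f(x)\diamond t\}$. The function $f$ is *proper* if it omits $-\infty$ and is finite somewhere. It is *quasiconvex* if all sets $L(f,\le,t)$, or equivalently all sets $L(f,<,t)$, are convex. It is *quasiaffine* if $f$ and $-f$ are quasiconvex.

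Locally convex spaces are assumed to be Hausdorff. In such a space, an intersection of open halfspaces is called *evenly convex*. Open convex sets and closed convex sets are examples. A quasiaffine function is *evenly quasiaffine* if all sets $L(f,\le,t)$ are evenly convex.

**Proposition 1** ([6]; see also [10, Section 2]). *A function on a locally convex space $X$ is evenly quasiaffine if and only if it equals $h\circ v$ for some $v\in X^*$ and some nondecreasing $h:\mathbb R\to\overline{\mathbb R}$.*

The class $\Xi(X)$ of [10] consists of the functions $\sup_i h_i\circ w_i$, where the $h_i:\mathbb R\to\mathbb R$ are nondecreasing and $\operatorname{co}\{w_i\}\subset X^*$ is $w^*$-compact.

We also use two classical facts in finite dimensions.

- *Straszewicz's theorem* [7, Section 18]: a compact convex set is the closed convex hull of its exposed points.
- *Krein's extension theorem* [8, Chapter V]: if a subspace $M$ meets the interior of a convex cone $Q$, then every linear functional on $M$ that is nonnegative on $M\cap Q$ has a linear extension that is nonnegative on $Q$.

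Put
$$\hat p=(p,1),\qquad P=\{t\hat p\mid t>0,\ p\in D\},\qquad P_0=P\cup\{0\}.$$
The sets $P$ and $P_0$ are convex cones in $X\times\mathbb R$.

**Definition 1.** A nonempty sequence $(\lambda_i,p_i)_{i=1}^m$ with $\lambda_i\in\mathbb R\setminus\{0\}$ and $p_i\in D$ is *balanced* if
$$\sum_{i\le j}\lambda_i\hat p_i\in P_0\quad(1\le j<m),\qquad \sum_{i\le m}\lambda_i\hat p_i=0.$$
A pair $(i,j)$ is a *forward pair* if $i<j$ and $\lambda_i>0>\lambda_j$. A balanced sequence is an *obstruction* for $(f,g)$ if $f(p_i)<-g(p_j)$ for every forward pair.

Every balanced sequence has $\lambda_1>0>\lambda_m$. The inequality $f\ge-g$ says exactly that there is no obstruction of length two.

## 3. Sandwich theorem

We begin with two lemmas.

**Lemma 1.** *If $K:D\to\overline{\mathbb R}$ is quasiaffine, then every balanced sequence has a forward pair $(i,j)$ with $K(p_i)\ge K(p_j)$.*

*Proof.* Suppose that $K(p_i)<K(p_j)$ for all forward pairs. Cutting the sequence at its first vanishing partial sum, we may assume that for $j<m$ the $j$th partial sum is a positive multiple of $\hat z_j$ with $z_j\in D$. Put $t_j=\max\{K(p_i)\mid i\le j,\ \lambda_i>0\}$. We show by induction that $K(z_j)\le t_j$ for $j<m$.

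This holds for $z_1=p_1$. If $\lambda_j>0$, then $z_j\in[z_{j-1},p_j]$, and quasiconvexity gives the claim. If $\lambda_j<0$, then $z_{j-1}\in[z_j,p_j]$, so
$$\min\{K(z_j),K(p_j)\}\le K(z_{j-1})\le t_{j-1}<K(p_j).$$
Hence $K(z_j)\le t_{j-1}=t_j$.

Since $p_m=z_{m-1}$, we obtain $K(p_m)\le t_{m-1}<K(p_m)$, a contradiction. ∎

The next lemma adapts the maximality argument of the Stone–Kakutani separation theorem (see [3]) to a chain of sets. For $A^+,A^-\subset D\times\mathbb R$, let $A_t^\pm=\{p\mid(p,t)\in A^\pm\}$. A *relation* for $(A^+,A^-)$ is a family $(a_t^+,a_t^-)_{t\in\mathbb R}$ with the following properties:

- $a_t^\pm$ is a finite, possibly empty, nonnegative combination of vectors $\hat p$ with $p\in A_t^\pm$;
- only finitely many $a_t^\pm$ are nonzero, and at least one is;
- $\sum_{s\le t}(a_s^+-a_s^-)\in P_0$ for all $t$, and $\sum_s(a_s^+-a_s^-)=0$.

Comparing last coordinates, we see that some $a_t^-$ is nonzero in every relation.

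**Lemma 2.** *If $(A^+,A^-)$ has no relation, then there is an increasing family $(H_t)_{t\in\mathbb R}$ of subsets of $D$ such that $H_t$ and $D\setminus H_t$ are convex and $A_t^+\subset H_t\subset D\setminus A_t^-$.*

*Proof.* A relation involves finitely many points. By Zorn's lemma, we may therefore assume that $(A^+,A^-)$ is maximal among the pairs without a relation.

Suppose that $(p,t)\notin A^+\cup A^-$. Adding $(p,t)$ to $A^+$ creates a relation in which $\hat p$ occurs in $a_t^+$ with a positive coefficient. Adding it to $A^-$ creates one in which $\hat p$ occurs in $a_t^-$ with a positive coefficient. Scale the two relations so that these coefficients agree, add them, and cancel the two occurrences. The cancellation changes no partial sum, and the terms $a_s^-$ of the first relation survive. This gives a relation for $(A^+,A^-)$, a contradiction. Thus $A_t^+\cup A_t^-=D$ for all $t$.

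If $s\le t$ and $z\in\operatorname{co}A_s^+\cap\operatorname{co}A_t^-$, then $a_s^+=a_t^-=\hat z$ defines a relation. So these convex hulls are disjoint. Consequently $A_t^+$ and $A_t^-$ are complementary convex sets, and $H_t=A_t^+$ increases with $t$. ∎

We can now prove the general sandwich theorem.

**Theorem 1.** *Let $D$ be a nonempty convex subset of a real vector space $X$, and let $f,g:D\to\overline{\mathbb R}$. The following are equivalent:*

(i) *there is a quasiaffine $K:D\to\overline{\mathbb R}$ with $f\ge K\ge-g$;*

(ii) *there is no obstruction for $(f,g)$.*

*If $X$ is locally convex, $D$ is open and one of $f,g$ is usc, then $K$ in* (i) *can be chosen evenly quasiaffine. If $f$ and $g$ are real-valued, so is $K$.*

*Proof.* Lemma 1 shows that (i) implies (ii).

Assume (ii), and put $A_t^+=L(f,<,t)$ and $A_t^-=L(-g,>,t)$. Suppose that there is a relation. List its individual terms by increasing $t$, with the positive terms before the negative ones at each level. Every partial sum of this list is an element of $P_0$ plus the sum taken through either the preceding level or the current level. Hence the list is balanced. A forward pair $(i,j)$ with levels $s\le t$ satisfies $f(p_i)<s\le t<-g(p_j)$. So the list is an obstruction, contrary to (ii).

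Take $(H_t)$ from Lemma 2, and define $K(x)=\inf\{t\mid x\in H_t\}$. The sets
$$L(K,<,t)=\bigcup_{s<t}H_s,\qquad L(K,>,t)=\bigcup_{s>t}(D\setminus H_s)$$
are unions of chains of convex sets, so $K$ is quasiaffine. If $f(x)<t$, then $K(x)\le t$. If $-g(x)>t$, then $K(x)\ge t$. This proves (i).

Next, let $D$ be open and $f$ usc. The usc hull $\overline K$ of $K$ satisfies $K\le\overline K\le f$, and
$$L(\overline K,<,t)=\bigcup_{s<t}\operatorname{int}L(K,<,s),\qquad L(\overline K,\ge,t)=D\cap\bigcap_{s<t}\operatorname{cl}L(K,\ge,s).$$
Both sets are convex, and the first is open. Hence $\overline K$ is quasiaffine, and $L(\overline K,\le,t)=\bigcap_{s>t}L(\overline K,<,s)$ is evenly convex.

If $g$ is usc, apply the same argument to $g\ge-K\ge-f$ and change signs. This gives a lower semicontinuous quasiaffine function between $-g$ and $f$. Its sublevel sets are intersections of $D$ with closed convex sets, so they are evenly convex. The last assertion of the theorem is immediate. ∎

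When $f$ and $g$ take the value $\infty$, as indicator functions do, finiteness of $K$ is a further requirement. The class $\Xi(X)$ serves to secure it in [10]. The next theorem gives the exact condition. The two envelopes at the end of its proof come from [10]; the new point is the choice of the functional $v$.

**Theorem 2.** *Let $f,g$ be proper quasiconvex functions on a locally convex space $X$, one of them usc. Let $B$ be as in* (1), *and let $C=\{0\}\cup\{tb\mid t>0,\ b\in B\}$. The following are equivalent:*

(i) *there is a real-valued evenly quasiaffine $K$ with $f\ge K\ge-g$;*

(ii) *$0\notin B$, and for each $x\in X$, $f$ is bounded below on $x-C$ and $g$ is bounded below on $x+C$.*

*Proof.* Assume (i), and write $K=h\circ v$ by Proposition 1. If $f(x)+g(y)<0$, then $K(x)<K(y)$, so $\langle v,x-y\rangle<0$. Thus $v<0$ on $B$, and $0\notin B$. Moreover, $f\ge K(x)$ on $x-C$ and $g\ge-K(x)$ on $x+C$.

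Assume (ii). If $B=\emptyset$, then $\sup(-g)\le\inf f$, and by properness a real constant will do. Otherwise, choose $x_0,y_0\in X$ and $t_0\in\mathbb R$ with $f(x_0)<t_0<-g(y_0)$, and put $u=y_0-x_0$. The set $B$ is open by upper semicontinuity, and it contains $-u$. By separation,
$$V=\{v\in X^*\mid v\le0\text{ on }B,\ \langle v,u\rangle=1\}$$
is nonempty. Its members are strictly negative on $B$. Therefore every $v\in V$ satisfies
$$\langle v,x-y_0\rangle<0\ \text{ if }f(x)<t_0,\qquad \langle v,y-x_0\rangle>0\ \text{ if }g(y)<-t_0.\tag{2}$$
If $U$ is a symmetric neighbourhood of $0$ with $-u+U\subset B$, then $|v|\le1$ on $U$ for all $v\in V$. Hence $V$ is closed under countable convex combinations.

For $j\ge1$, choose a real lower bound $t_j\le t_0$ of $f$ on $y_0-4^ju-C$. We claim that some $v_j\in V$ satisfies
$$\langle v_j,x-y_0\rangle\le-4^j\quad\text{if }f(x)<t_j.$$
This is trivial if $L(f,<,t_j)$ is empty. Otherwise, this convex set is disjoint from the convex set $y_0-4^ju-C$, which has interior points. So there is a nonzero $v_j\in X^*$ with $\langle v_j,x\rangle\le\langle v_j,y_0-4^ju-c\rangle$ whenever $f(x)<t_j$ and $c\in C$. It follows that $v_j\le0$ on $C$, and hence $\langle v_j,u\rangle>0$. Normalizing $v_j$ proves the claim.

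In the same way, using the set $x_0+4^ju+C$, we find a real $s_j\le-t_0$ and $w_j\in V$ with $\langle w_j,y-x_0\rangle\ge4^j$ if $g(y)<s_j$.

Put $v=\sum_{j\ge1}2^{-j-1}(v_j+w_j)\in V$. By (2),
$$\langle v,x-y_0\rangle\le-2^{j-1}\ \text{ if }f(x)<t_j,\qquad \langle v,y-x_0\rangle\ge2^{j-1}\ \text{ if }g(y)<s_j.$$
Consequently the nondecreasing functions
$$\varphi(s)=\inf\{f(z)\mid\langle v,z\rangle\ge s\},\qquad \psi(s)=\sup\{-g(z)\mid\langle v,z\rangle\le s\}$$
satisfy $\varphi>-\infty$ and $\psi<\infty$ everywhere. Also $\psi\le\varphi$, because $v<0$ on $B$. Thus $h=\min\{\varphi,\max\{\psi,0\}\}$ is real-valued and nondecreasing, and $\psi\le h\le\varphi$. The function $K=h\circ v$ satisfies (i). ∎

## 4. Helly type sandwich theorem

In this section, $D$ is a nonempty open convex subset of $\mathbb R^n$, $n\ge1$. Then $P$ is open in $\mathbb R^{n+1}$. We write $e_1,\dots,e_m$ for the unit vectors of $\mathbb R^m$. A *slab* is the open region between two parallel hyperplanes.

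**Definition 2.** A pair $f,g:D\to\overline{\mathbb R}$ is *separable on* $E\subset D$ if some quasiaffine $K:D\to\overline{\mathbb R}$ satisfies $f\ge K\ge-g$ on $E$. The *Helly number* $N(D)$ is the least $N$ such that every pair that is separable on all sets of at most $N$ points is separable on $D$. If there is no such $N$, we put $N(D)=\infty$.

Given a balanced sequence $(\lambda_i,p_i)_{i=1}^m$, call $\mu\in\mathbb R^m$ *admissible* if $\lambda_i\mu_i\ge0$ for all $i$, all partial sums of $\sum_i\mu_i\hat p_i$ lie in $P_0$, and the total sum is $0$. Call the sequence *irreducible* if no nonzero admissible vector has a zero coordinate.

For example, list the vertices of an $n$-simplex in $D$ with weights $1$, followed by its barycenter with weight $-(n+1)$. This sequence of length $n+2$ is irreducible, since its affine dependence is unique up to a factor.

**Lemma 3.** *$N(D)$ is the supremum of the lengths of irreducible sequences. It is unchanged if only real-valued $f,g$ are considered.*

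*Proof.* A pair that is not separable on $D$ has an obstruction by Theorem 1. A shortest obstruction is irreducible, since a nonzero admissible vector gives another obstruction once its zero terms are deleted. By Lemma 1, the pair is not separable on the points of this obstruction. This proves the upper bound.

Conversely, take an irreducible sequence. By the example above we may assume $m\ge3$. Its points are distinct. Indeed, suppose that $p_i=p_j$ with $i<j$. If $\lambda_i>0>\lambda_j$, then $e_i-e_j$ is admissible. Otherwise, $\lambda+\tau(e_i-e_j)$ is admissible for the least $\tau>0$ at which a coordinate vanishes, and its first coordinate is positive. Both cases contradict irreducibility.

Put $f(p_i)=i$ if $\lambda_i>0$, and $f=m+1$ elsewhere. Put $g(p_i)=-i$ if $\lambda_i<0$, and $g=0$ elsewhere. The sequence is an obstruction for $(f,g)$. To obtain $N(D)\ge m$, it suffices to prove that $(f,g)$ is separable on $D\setminus\{p_a\}$ for each $a$.

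Reset the values at $p_a$ to $f=m+1$ and $g=0$, and suppose that the new pair has an obstruction. Each of its positive terms forms a forward pair with the last term, and each negative term forms one with the first. Hence all its points are among the $p_i$ with $i\ne a$, and they carry the signs of the $\lambda_i$. Moreover, a positive term that precedes a negative term has the smaller index.

Sort this obstruction by index, by swapping adjacent terms that are out of order. No swap involves a positive term followed by a negative one. Every other swap preserves balance: the new intermediate sum is the preceding partial sum plus an element of $P$ if the second term is positive, and the following partial sum plus an element of $P$ if the first term is negative. After merging equal points, we get a nonzero admissible $\mu$ with $\mu_a=0$. This is impossible, and Theorem 1 completes the proof. ∎

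Split the indices of a balanced sequence into consecutive *groups* $I_1,\dots,I_k$, each consisting of a nonempty run of positive weights followed by a nonempty run of negative weights. Then $2k\le m$. Put
$$Z_0(\mu)=0,\qquad Z_j(\mu)=\sum_{i\in I_1\cup\dots\cup I_j}\mu_i\hat p_i,\qquad W=\ker Z_k.$$
We have $\dim W\ge m-n-1$. A vector $\mu\in W$ with all $\lambda_i\mu_i\ge0$ is admissible as soon as $Z_j(\mu)\in P_0$ for $0<j<k$.

We use two observations repeatedly. First, a linear functional that does not change sign on $P$ and vanishes at a point of $P$ is zero. Second, for linear functionals $\ell_j$ and vectors $Z_j$ with $Z_0=Z_k=0$,
$$\sum_{j=1}^k\ell_j(Z_j-Z_{j-1})=\sum_{j=1}^{k-1}(\ell_j-\ell_{j+1})(Z_j).\tag{3}$$

Part (a) of the next lemma is the familiar argument behind Kirchberger's theorem [4]. Families of functionals related to those in (c) are used by Steinwart [9] to represent the level sets of a given quasiaffine function.

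**Lemma 4.** *An irreducible sequence satisfies $Z_j(\lambda)\in P$ for $0<j<k$, and has the following properties.*

(a) *If $k=1$, then $m\le n+2$.*

(b) *If $k\ge2$, $\mu\in W$ and $Z_j(\mu)\in P$ for $0<j<k$, then $\lambda_i\mu_i>0$ for all $i$.*

(c) *If $k\ge2$, then for each index $a$ there are nonzero linear functionals $\ell_1,\dots,\ell_k$, not all equal, with $\ell_1\ge\dots\ge\ell_k$ on $P$ and $\ell_j(\hat p_i)=0$ for $i\in I_j\setminus\{a\}$.*

*Proof.* If $Z_j(\lambda)=0$ with $0<j<k$, then truncating $\lambda$ after $I_j$ contradicts irreducibility.

(a) If $m\ge n+3$, there is a nonzero $\mu\in W$ with $\mu_1=0$. Take $\tau$ of least absolute value for which $\lambda+\tau\mu$ has a zero coordinate. This vector is nonzero and admissible, a contradiction.

(b) Otherwise, the segment from $\lambda$ to $\mu$ has a first point with a zero coordinate. This point is admissible, and it is nonzero because its image under $Z_1$ lies in $P$.

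(c) By (b), the subspace $\{(Z_j(\mu))_{0<j<k}\mid\mu\in W,\ \mu_a=0\}$ misses the open convex cone $P^{k-1}$. By separation, there are functionals $\delta_1,\dots,\delta_{k-1}$, nonnegative on $P$ and not all zero, such that $\sum_{j<k}\delta_j(Z_j(\mu))=0$ whenever $Z_k(\mu)=0$ and $\mu_a=0$. By linear algebra, there are a functional $\delta_k$ and $c\in\mathbb R$ with
$$\sum_{j\le k}\delta_j(Z_j(\mu))=c\mu_a\qquad(\mu\in\mathbb R^m).$$
Put $\ell_j=\delta_j+\dots+\delta_k$. These functionals decrease on $P$ and are not all equal, and taking $\mu=e_i$ gives the required zeros. Each $\ell_j$ vanishes somewhere in $P$, since $|I_j|\ge2$. If one of them were zero, none would change sign on $P$, and so all would be zero. ∎

**Lemma 5.** *If $n\le2$, every irreducible sequence has length at most $n+2$.*

*Proof.* By Lemma 4(a) we may assume $k\ge2$. The vectors $\hat p_i$ of one group are linearly independent: otherwise we could add arbitrary multiples of a dependence to $\lambda$, contradicting (b). By (c), applied with $a$ outside the group, these vectors lie in a hyperplane of $\mathbb R^{n+1}$. Thus $2\le|I_j|\le n$, so $n=2$ and $m=2k$.

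Suppose that $k\ge3$. Let $(\ell_j)$ and $(\ell_j')$ be given by (c) for $a=m$ and $a=1$, respectively. The functionals $\ell_2$ and $\ell_2'$ have the same kernel, so $\ell_2'=c\ell_2$ with $c\neq0$.

We claim that $c\ell_1\ge\ell_2'$ on $P$. This is clear if $c>0$. If $c<0$, the inequalities
$$\ell_2(\hat p_2)\le\ell_1(\hat p_2)=0,\qquad c\ell_2(\hat p_2)\le\ell_1'(\hat p_2)=0$$
give $\ell_2(\hat p_2)=0$. Hence $\ell_1=\ell_2$, and the claim holds with equality.

The family $(c\ell_1,\ell_2',\dots,\ell_k')$ therefore decreases on $P$, and its $j$th member vanishes at $\hat p_i$ for all $i\in I_j$. By (3) with $Z_j=Z_j(\lambda)$, all its members are equal. In particular, $\ell_1'-\ell_2'$ vanishes at $\hat p_2$, so $\ell_1'=\ell_2'$. Thus all $\ell_j'$ are equal, contradicting (c). Hence $k=2$ and $m=4$. ∎

If $D$ is the whole space, a halfspace or a slab, then in suitable linear coordinates
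$$P=\mathbb R^\nu\times(0,\infty)^d,\qquad \nu+d=n+1.\tag{4}$$
Here $d=1$ for the whole space and $d=2$ in the other two cases. For the slab $0<x_n<1$, for instance, we give $(x,r)$ the coordinates $(x_1,\dots,x_n,r-x_n)$. Let $\pi$ denote the projection onto the last $d$ coordinates in (4).

**Lemma 6.** *If* (4) *holds with $d\in\{1,2\}$, every irreducible sequence with $k\ge2$ has length at most $2d\nu$.*

*Proof.* Let $d=1$. By Lemma 4(b), the map $\mu\mapsto(\pi Z_j(\mu))_{0<j<k}$ is injective on $W$, since any multiple of a vector in its kernel could be added to $\lambda$. Hence $m-n-1\le k-1\le m/2-1$, that is, $m\le2n$.

Let $d=2$. Call a group *thin* if it has two elements and their vectors $\pi\hat p_i$ are linearly independent. Put $\rho_0=\rho_k=0$ and $\rho_j=\pi\hat p_m$ for $0<j<k$, with one exception: if $I_1$ is thin, put $\rho_1=\pi\hat p_1$. Consider the polyhedron
$$\Pi=\{\mu\in W\mid \pi Z_j(\mu)\ge\rho_j\text{ coordinatewise for }0<j<k\}.$$
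It contains the large multiples of $\lambda$, and by Lemma 4(b) it lies in an open orthant. So it has a vertex $\mu$, and no coordinate of $\mu$ is zero. Call $j\in\{0,\dots,k\}$ *tight* if $\pi Z_j(\mu)=\rho_j$. In particular, $0$ and $k$ are tight.

We claim that if $I_j$ is thin, then $j-1$ and $j$ are not both tight. If they were, $\rho_j-\rho_{j-1}$ would have two nonzero coefficients in the basis $(\pi\hat p_i)_{i\in I_j}$. For $j=1$ this is false, since $\rho_1-\rho_0=\pi\hat p_1$. It follows that the exceptional value of $\rho_1$ never occurs at a tight index. For $j\ge2$, the difference $\rho_j-\rho_{j-1}$ would therefore be $0$ if $j<k$, and $-\pi\hat p_m$ if $j=k$. Both are impossible, and the claim follows.

Two consecutive tight indices $j'<j''$ determine a block $J=I_{j'+1}\cup\dots\cup I_{j''}$. Let it have $b$ elements and $r\le b/2$ groups. At each of the $r-1$ indices $j$ between $j'$ and $j''$, at most one of the two inequalities defining $\Pi$ is active at $\mu$. Let $E_J$ be the space of vectors $\xi$ supported in $J$ such that $\pi Z_{j''}(\xi)=0$ and all these active coordinates of the $\pi Z_j(\xi)$ vanish. If $b\ge4$, then
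$$\dim E_J\ge b-2-(r-1)\ge b/2-1\ge b/4.$$
If $b=3$, then $r=1$ and $\dim E_J\ge1$. If $b=2$, then $J$ is a group that is not thin, and again $\dim E_J\ge1$.

Thus the direct sum $E$ of the spaces $E_J$ has dimension at least $m/4$. The map $\pi Z_k$ and the linear parts of all constraints active at $\mu$ vanish on $E$. If $m/4>\nu$, some nonzero $\xi\in E$ also satisfies the remaining $\nu$ equations of $Z_k(\xi)=0$. Then $\mu\pm\varepsilon\xi\in\Pi$ for small $\varepsilon>0$, which is impossible at a vertex. Hence $m\le4\nu$. ∎

In the next two constructions we use arbitrary vectors of $P$ in place of the $\hat p_i$. This is harmless, because positive factors can be absorbed into the weights.

**Lemma 7.** *If* (4) *holds with $d\in\{1,2\}$ and $\nu\ge2$, there is an irreducible sequence of length $2d\nu$.*

*Proof.* Let $k=d\nu$ and $m=2k$. Define $w_1,\dots,w_m\in(0,\infty)^d$ as follows. If $d=1$, let all $w_i=1$. If $d=2$, repeat the block $(1,2),(1,1),(1,1),(1,2)$ exactly $\nu$ times. In both cases $w_1=w_m$.

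For $0<j<k$, let $\gamma_j:\mathbb R^d\to\mathbb R$ be the sum of the coordinates if $d$ divides $j$, and the first coordinate otherwise. Put
$$\sigma_j(\mu)=\sum_{i\le2j}\mu_iw_i,\qquad \Gamma(\mu)=\sum_{0<j<k}\gamma_j(\sigma_j(\mu)),\qquad U_j=\sum_{0<l<j}\gamma_l.$$
Let $\lambda^0=(1,-1,\dots,1,-1)$ and $\lambda=\lambda^0+\eta(e_1-e_m)$ with $\eta>0$. We have $\sigma_j(\lambda^0)=0$ if $d$ divides $j$, and $\sigma_j(\lambda^0)=(0,1)$ otherwise. Hence $\sigma_k(\lambda)=0$ and $\sigma_j(\lambda)\in(0,\infty)^d$ for $0<j<k$. Also, $\Gamma(\lambda)$ is a positive constant times $\eta$.

Let $u_1,\dots,u_\nu$ be the unit vectors of $\mathbb R^\nu$, and let $u$ be their sum. For $i\in\{2j-1,2j\}$, put
$$q_i=(-U_j(w_i)u+r_i,\ w_i)\in P,$$
where $r_{2db}=\Gamma(\lambda)u_b/|\lambda_{2db}|$ for $b=1,\dots,\nu$, and all other $r_i$ are zero. By (3), the equation $\sum_i\mu_iq_i=0$ is equivalent to
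$$\sigma_k(\mu)=0,\qquad \Gamma(\mu)=\Gamma(\lambda)\frac{\mu_{2db}}{\lambda_{2db}}\quad(b=1,\dots,\nu).\tag{5}$$
In particular, $(\lambda_i,q_i)$ is balanced.

Suppose that it is reducible for arbitrarily small $\eta$. Choose admissible vectors of norm one with a zero coordinate, and pass to a limit along a sequence $\eta\to0$. We obtain $\mu\ne0$ with a zero coordinate, such that all $\sigma_j(\mu)\ge0$ and $\sigma_k(\mu)=0$. By (5), $\Gamma(\mu)=0$ and $\mu_{2db}$ does not depend on $b$.

Since $\Gamma(\mu)=0$, the first coordinate of each $\sigma_j(\mu)$ vanishes, and $\sigma_j(\mu)=0$ when $d$ divides $j$. The first fact gives $\mu_{2j-1}=-\mu_{2j}$. For $d=2$, the second then gives $\mu_{4b-3}=\mu_{4b-1}$. So on each block $\{2d(b-1)+1,\dots,2db\}$ the vector $\mu$ is a multiple of $\lambda^0$, and the multiple does not depend on $b$. This is impossible for a nonzero vector with a zero coordinate. ∎

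**Lemma 8.** *Let $n\ge3$, and suppose that $D$ is not the whole space, a halfspace or a slab. Then there is an irreducible sequence of length $2k$ for every $k\ge2$.*

*Proof.* By assumption, the lineality space $\Lambda=\{u\mid D+\mathbb Ru=D\}$ has codimension at least two. If $\Lambda\ne\{0\}$, intersect $D$ with an affine subspace through a point of $D$ whose direction is spanned by a complement of $\Lambda$ and one line of $\Lambda$. This section has dimension at least three, and its lineality space is that line. For sequences in the section, balance and irreducibility mean the same as in $D$. So we may assume $\dim\Lambda\le1$. The lineality space of $\operatorname{cl}P$ is $\Lambda_0=\Lambda\times\{0\}$.

We construct functionals $\ell_1,\dots,\ell_k$, each of which takes both signs on $P$ and is injective on $\Lambda_0$, together with vectors $z_1,\dots,z_{k-1}\in\operatorname{cl}P$. Put $z_0=z_k=0$, and choose any such $\ell_1$.

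Given $\ell_j$ with $j<k$, the cone $C_j=\operatorname{cl}P\cap\ker\ell_j$ is closed, pointed and $n$-dimensional. By Straszewicz's theorem, applied to a compact base, it has at least two exposed rays. Let $z_j$ span an exposed ray other than $\mathbb R_+z_{j-1}$. By Krein's theorem, there is a functional $\delta_j\ge0$ on $\operatorname{cl}P$ whose zero set in $C_j$ is $\mathbb R_+z_j$. Scale it so that $\ell_{j+1}=\ell_j-\delta_j$ still takes both signs on $P$. Since $\delta_j$ vanishes on $\Lambda_0$, the functional $\ell_{j+1}$ is injective there. Note that $z_j\in C_{j+1}$, so $z_{j-1}$ and $z_j$ are linearly independent for $1<j<k$.

As $n\ge3$, for $j=1,\dots,k$ we can choose $x_j\in P\cap\ker\ell_j$ outside $\operatorname{span}\{z_{j-1},z_j\}$. Replacing $x_j$ by a large multiple, we also have
$$y_j:=x_j+z_{j-1}-z_j\in P\cap\ker\ell_j.$$
Fix $q\in P$. For $\eta>0$, give the vectors
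$$x_1+\eta q,\ y_1,\ x_2,\ y_2,\ \dots,\ x_k,\ y_k+\eta q$$
the weights $1,-1,\dots,1,-1$. The sum through the $j$th group is $z_j+\eta q\in P$ for $j<k$, and the total is zero. So this sequence is balanced.

Suppose that it is reducible for arbitrarily small $\eta$. Passing to a limit as in Lemma 7, we obtain numbers $a_j,b_j\ge0$, some but not all of them zero, such that
$$Z_j:=\sum_{i\le j}(a_ix_i-b_iy_i)\in\operatorname{cl}P,\qquad Z_k=0.$$
By (3), $\delta_j(Z_j)=0$ for all $j<k$. Hence $\ell_{j+1}(Z_{j+1})=\ell_{j+1}(Z_j)=\ell_j(Z_j)$, and all these numbers equal $\ell_1(Z_1)=0$. Therefore $Z_j=c_jz_j$ for some $c_j\ge0$, and
$$c_jz_j-c_{j-1}z_{j-1}=(a_j-b_j)x_j+b_j(z_j-z_{j-1}).$$
Linear independence gives $a_j=b_j$ for all $j$, $b_j=c_j$ for $j<k$, and $b_j=c_{j-1}$ for $j>1$. So all $a_j$ and $b_j$ are equal, a contradiction. ∎

These lemmas yield the classification.

**Theorem 3.** *Let $D$ be a nonempty open convex subset of $\mathbb R^n$. Then*
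$$N(D)=\begin{cases}3&\text{if }n=1,\\ 4&\text{if }n=2,\\ 2n&\text{if }n\ge3\text{ and }D=\mathbb R^n,\\ 4n-4&\text{if }n\ge3\text{ and }D\text{ is a halfspace or a slab},\\ \infty&\text{otherwise.}\end{cases}$$
*The values are the same if only real-valued $f$ and $g$ are considered.*

*Proof.* We apply Lemma 3. For $n\le2$, use Lemma 5 and the simplex example. For $n\ge3$, both $2n$ and $4n-4$ exceed $n+2$, so Lemmas 4(a), 6 and 7 give the two finite values. Lemma 8 covers the remaining sets. ∎

**Remark 1.** In the last case, no finite number works even for real-valued quasiconvex $f$ and $g$. Given $M$, take $f,g$ from the proof of Lemma 3 with $m>2(n+1)M$. Put $\tilde f(x)=\min\{t\mid x\in\operatorname{co}L(f,\le,t)\}$, and define $\tilde g$ likewise. These are quasiconvex minorants of $f$ and $g$, so they are not separable on $D$.

Let $E$ have at most $M$ points. By Carathéodory's theorem, each $x\in E$ is a convex combination of at most $n+1$ points of $L(f,\le,\tilde f(x))$, and similarly for $g$. Some quasiaffine $K$ separates $(f,g)$ on all these points, because there are fewer than $m$ of them. Then $\tilde f\ge K\ge-\tilde g$ on $E$.

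## 5. Applications

Theorem 1 gives a duality theorem of Fenchel type with quasiaffine multipliers.

**Theorem 4.** *Let $f,g$ be real-valued functions on a nonempty convex set $D$, and put*
$$\alpha=\inf_{\text{balanced sequences}}\ \max_{(i,j)\text{ forward}}\{f(p_i)+g(p_j)\}.$$
*Then*
$$\alpha=\max_K\Big\{\inf_D(f-K)+\inf_D(g+K)\Big\},$$
*where $K$ ranges over the real-valued quasiaffine functions on $D$. If $D$ is open in $\mathbb R^n$, sequences of length at most $N(D)$ suffice in the definition of $\alpha$.*

*Proof.* For any $K$ and any balanced sequence, Lemma 1 gives a forward pair with
$$f(p_i)+g(p_j)\ge(f-K)(p_i)+(g+K)(p_j).$$
So no $K$ gives a value above $\alpha$, which settles the case $\alpha=-\infty$. Otherwise $\alpha$ is real, and $(f,g-\alpha)$ has no obstruction. Theorem 1 gives $K$ with $f\ge K\ge\alpha-g$, and this $K$ attains $\alpha$.

Finally, in any balanced sequence, a nonzero admissible vector with minimal support defines an irreducible sequence with no new forward pairs. The last assertion therefore follows from Lemma 3. ∎

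Theorem 3 gives a finite test for extendability.

**Corollary 1.** *Let $D\subset\mathbb R^n$ be open and convex with $N(D)<\infty$, and let $\varphi$ be a bounded function on a nonempty set $S\subset D$. Then $\varphi$ has a bounded quasiaffine extension to $D$ if and only if its restriction to every set of at most $N(D)$ points has a quasiaffine extension to $D$.*

*Proof.* Necessity is clear. For sufficiency, put $f=-g=\varphi$ on $S$. Outside $S$, put $f=\sup\varphi$ and $-g=\inf\varphi$. Truncation to $[\inf\varphi,\sup\varphi]$ preserves quasiaffinity, so $(f,g)$ is separable on every set of at most $N(D)$ points. Hence it is separable on $D$. ∎

## 6. Discussion

We first relate obstructions to condition (1). The weights of a balanced sequence have nonnegative partial sums and total zero, so each negative weight can be matched with earlier positive weight. After normalization, this gives numbers $\theta_{ij}\ge0$ on the forward pairs such that
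$$\sum\theta_{ij}=1,\qquad\sum\theta_{ij}p_i=\sum\theta_{ij}p_j.\tag{6}$$
For proper $f,g$, an obstruction therefore forces $0\in B$. If $D=X$ is locally convex and one function is usc, the converse follows from Theorem 1 and Proposition 1. Example 1 below shows that the converse fails on other domains.

For real-valued convex $f,g$, equation (6) and Jensen's inequality show that $\alpha=\inf_D(f+g)$ in Theorem 4. This is the usual primal value in Fenchel duality.

Theorem 2 contains [10, Theorem 1]. Indeed, let $f,g\in\Xi(X)$ be as in that theorem. If $B=\emptyset$, condition (ii) is trivial. Otherwise, take $v\in X^*$ with $v<0$ on $B$. Lemmas 1, 2 and 4 of [10] show that $f$ is bounded below on each set $\{v\ge s\}$ and $g$ on each set $\{v\le s\}$, which gives (ii). Example 2 shows that the improvement is strict.

The case $n=1$ of Theorem 3 is due to Förg-Rob, Nikodem and Páles [2]. For affine separation of real-valued functions in $\mathbb R^n$, $n+2$ points suffice regardless of the shape of the convex domain; see [1]. By Theorem 3, quasiaffine separation on open convex sets has this same Helly number exactly when $n\le2$. Theorem 3 makes no assertion about domains that are not open, although Theorem 1 applies to them.

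We close with three examples.

**Example 1.** Let $D=\{(s,t)\mid t>0\}$ and $f=-g=s/t$. The continuous quasiaffine function $K=f$ separates this pair. However, $f(0,1)<f(1,2)$ and $f(3,2)<f(2,1)$. So $B$ contains $(-1,-1)$ and $(1,1)$, and (1) fails.

**Example 2.** On $\mathbb R^2$, let $f(s,t)=s^2+t$ and $g(s,t)=s^2-t$. The conditions of Theorem 2 hold, with $K(s,t)=t$. Suppose that $f=\sup_ih_i\circ w_i$ as in the definition of $\Xi(\mathbb R^2)$. Since $f$ is unbounded below, [10, Lemma 1] gives $0\notin\operatorname{co}\{w_i\}$. By compactness, there is $u=(u_1,u_2)$ with $u_1\ne0$ and $\langle w_i,u\rangle<0$ for all $i$. Then $f(\tau u)\le f(0)$ for all $\tau>0$, which is false. Thus $f\notin\Xi(\mathbb R^2)$.

**Example 3.** On $\mathbb R$, let $f(x)=-1/x$ for $x>0$ and $f(x)=\infty$ otherwise. Let $g(1)=1$ and $g=\infty$ elsewhere. Both functions are proper and quasiconvex, $f$ is usc, and $B=(-1,0)$ does not contain $0$. But $f$ has no real-valued monotone minorant on $\mathbb R$. Hence the boundedness condition in Theorem 2 cannot be omitted.
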